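# The Memorization Puzzle: Geometric Memory Replaces the Lookup Table at Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on the edges of a graph can store them in a lookup table, or it can arrange its embeddings so that they display the global shape of the graph. Noroozizadeh et al. (2026) observed that the second, *geometric* memory prevails even when the lookup is available, easier to find and no more expensive, and they left the explanation open. We resolve this *memorization puzzle* in the three-factor model $\Phi W\Phi^\top$, which can express both memories, for a class of graphs that contains cycles, even tori and all bipartite distance-regular graphs of diameter at least three. We prove that unregularized cross-entropy gradient flow from small orthogonal initialization first builds the lookup and then permanently replaces it by a spectral embedding. On the $n$-cycle, the selected memory needs squared parameter norm of order at least $n^2$ at unit margin, whereas the lookup needs order $n$. With two factors, or with large initialization, training selects a memory of cost $O(n)$ instead. The reason is that three factors admit only a finite total amount of gradient, and the leading spectral block uses up nearly all of it. For untied embeddings on odd cycles, we prove that geometric memory also persists for all time under wide Gaussian initialization.

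## 1 Introduction

Facts stored in neural networks are usually modeled as an associative memory. Entities receive nearly orthogonal embeddings, and a weight matrix records which pairs occurred together (Bietti et al., 2023; Cabannes et al., 2024; Nichani et al., 2025). Such a memory is a lookup table. Its scores do not distinguish two entities that are three steps apart in the data from two that are a hundred steps apart.

Noroozizadeh et al. (2026) found that sequence models trained to memorize graph edges often behave differently. Their embeddings align with extreme eigenvectors of the graph and encode relations between distant vertices. This happens without global supervision or a rank constraint, and even when the geometry is harder to find and more complex than the lookup. The authors call this the memorization puzzle. They ask how the two memories compete under gradient descent, and which properties of the data and the optimization favor geometry. Their spectral analysis is empirical and concerns a model from which the lookup matrix has been removed.

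In this paper we keep the lookup matrix and follow the competition for all time. Earlier theory shows that leading spectral components are learned first (Saxe et al., 2014, 2019), but under squared loss the remaining components are eventually learned too. Margin theory identifies limiting directions as stationary points of norm minimization (Lyu and Li, 2020), but does not say which one is reached. To our knowledge, it has not previously been proved that training finds a correct lookup and then abandons it for a more expensive geometric memory. Appendix A discusses earlier work in detail.

**Our contributions.**

- We *give a criterion for permanent geometric memory*. On graphs from association schemes, it suffices that the leading spectral block ranks edges above non-edges and that the initialization is below an explicit scale (Theorem 4.2).
- We *show that norm minimization does not explain the outcome*, and that both depth and initialization scale affect it (Theorem 4.4).
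- We *prove stability beyond symmetric initialization*, by extending margin monotonicity to next-token targets with several correct answers (Theorem 4.5).
- We *treat every depth $L\ge3$ and every non-complete distance-regular graph* when self-prediction is excluded (Theorem 4.6).

## 2 Two memories for one graph

**Model.** Consider a connected, simple, $k$-regular graph on $n$ vertices, with adjacency matrix $A$, and put $R=A/k$. We write $a\sim b$ for adjacency and $J$ for the all-ones matrix. The logits are
$$X=\Phi W\Psi^\top,\qquad \Phi,\Psi\in\mathbb R^{n\times m},\quad W\in\mathbb R^{m\times m},\quad m\ge n .$$
In the *tied* model $\Psi=\Phi$, and in the *untied* model the two are separate parameters. Let $P$ be the row-wise softmax of $X$. All parameters $\theta$ follow gradient flow on the next-token loss
$$\mathcal L=-\sum_{a,b}R_{ab}\log P_{ab},\qquad G:=-\nabla_X\mathcal L=R-P .$$
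The infimum of the loss is $n\log k$. Unless stated otherwise, results hold for both models, from the *orthogonal initialization*
$$\Phi(0)\Phi(0)^\top=\Psi(0)\Psi(0)^\top=\sigma^2I,\qquad W(0)=0 .$$

**Margin, cost and contrast.** The *margin* of a logit matrix is
$$\operatorname{mg}(X)=\min\{X_{ab}-X_{ac}:\ b\sim a,\ c\not\sim a\},$$
where $c=a$ is allowed. A positive margin means that every vertex ranks its neighbors first. For an $L$-factor model with positive margin, put $N=\|\theta\|^2$ and
$$\operatorname{cost}=\frac{N}{\operatorname{mg}(X)^{2/L}},\qquad
\operatorname{contrast}=\frac{\max_{a,b,c}(X_{ab}-X_{ac})}{\operatorname{mg}(X)} .$$
The cost is the squared parameter norm after rescaling to unit margin. The contrast is the range of the scores, measured in margins. The lookup $\Phi=\Psi=I$, $W=A$ has cost at most $(k+2)n$ and contrast $1$.

**Graphs.** We call the graph a *scheme graph* if $A$ is a class of a symmetric association scheme. This means that there are symmetric $0/1$ matrices $A_0=I,A_1=A,A_2,\dots$ with sum $J$ whose span $\mathcal A$ is closed under multiplication. Distance-regular graphs, including cycles and hypercubes, are scheme graphs. So are the tori $\mathbb Z_q^D$, whose classes are the orbits of $a-b$ under signed permutations of the coordinates.

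The algebra $\mathcal A$ has a basis of mutually orthogonal projections $E_0=J/n,E_1,\dots$ with sum $I$ (Brouwer et al., 1989, Chapter 2). Each $E_i$ has constant diagonal, so its entries are at most $m_i/n$ in modulus, where $m_i=\operatorname{rank}E_i$. Write $R=\sum_i\lambda_iE_i$. The eigenvalue $-1$ occurs exactly for bipartite graphs, and its rank-one projection $E_{\rm par}$ records the bipartition.

**The leading block.** Let $\lambda_\star=\max\{|\lambda_i|:|\lambda_i|<1\}$, assumed positive, and define
$$T_\star=\sum_{|\lambda_i|=\lambda_\star}\operatorname{sign}(\lambda_i)E_i,\qquad r=\operatorname{rank}T_\star,$$
$$\delta=\frac nr\operatorname{mg}(T_\star),\qquad \Delta=1-\max_{|\lambda_i|<\lambda_\star}\frac{|\lambda_i|}{\lambda_\star},$$
where an empty maximum is zero. We call the leading block *faithful* if $\delta>0$. Let $\Pi$ be the projection $T_\star^2$, plus $E_{\rm par}$ if the graph is bipartite.

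When the leading block is faithful, large multiples of $A$ and large multiples of $T_\star$ both approach the infimum of the loss. The objective therefore does not choose between them.

## 3 A heuristic picture of the competition

This section is informal. The trajectory has three stages: *lookup*, *spectral escape* and *exhaustion*.

**Lookup.** Initially only $W$ receives a gradient. It accumulates outer products of the embeddings of adjacent vertices, and ranks all neighbors correctly while the logits are still tiny.

**Spectral escape.** Let $z_i$ be the time integral of the eigenvalue of $G$ on $E_i$. In the untied model, the corresponding eigenvalue of $X$ is exactly
$$x_i=\sigma^3\,\frac{\sin(\sigma z_i)}{\cos^3(\sigma z_i)} .$$
A mode stays microscopic until $|\sigma z_i|$ is close to $\pi/2$. At first $z_i\approx\lambda_it$. When the leading block approaches this threshold, the slower modes are therefore still a fixed distance from it.

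**Exhaustion.** No mode can cross the threshold. If the leading block is faithful, every remaining prediction error pushes that block closer to it. The total error over the infinite future is then bounded by the small distance that the block has left. This amount cannot carry a slower mode to the threshold, so the rest of the lookup stays microscopic forever.

With two factors the formula becomes $x_i=\sigma^2\sinh(2z_i)$. There is no finite threshold, and slower modes can catch up.

## 4 Memory dynamics at small initialization

**The lookup stage [B.2].** The associative solution is found first, at every initialization scale.

**Theorem 4.1 (Early lookup).** *On every scheme graph and for every $\sigma>0$, we have $X(t)=\sigma^4t(R-J/n)+O(t^2)$ as $t\downarrow0$. Moreover, there is a time $t_{\rm look}$ at which*
$$\sigma^2I\preceq\Phi\Phi^\top\preceq1.07\,\sigma^2I,\qquad N\le3n\sigma^2,\qquad \operatorname{mg}(X)\ge\frac{\sigma^3}{23\,k^{3/2}} .$$

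At this time all edges are stored, and the embeddings are still nearly orthogonal.

**The geometric stage [B.3].** Continued training replaces this solution.

**Theorem 4.2 (Permanent geometric memory).** *Suppose that a scheme graph has a faithful leading block and that*
$$\sigma^3<\lambda_\star(\delta\Delta/16)^4. \tag{1}$$
*Then $\mathcal L\to n\log k$, $\operatorname{mg}(X)\to\infty$ and $\|\Phi\|_{\rm op}\to\infty$. For all $t\ge0$,*
$$\|(I-\Pi)X(t)\|_{\rm op}\le(2\sigma/\Delta)^3,\qquad \|(I-\Pi)\Phi(t)\|_{\rm op}\le2\sigma/\Delta ,$$
*and the second bound also holds for $\Psi$.*

Thus the normalized embeddings concentrate on $r$ graph eigenvectors, together with the bipartition if there is one, regardless of the width.

**Corollary 4.3 (Graph distances are encoded).** *The following graphs have faithful leading blocks. Under (1), the stated expansions hold as $t\to\infty$, with coefficients $\alpha(t),\alpha'(t)\to+\infty$.*

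1. *Bipartite distance-regular graphs of diameter at least three. There is a strictly decreasing sequence $1=u_0>u_1>\cdots$ such that, with $j=\operatorname{dist}(a,b)$,*
$$X_{ab}=\alpha(t)u_j+c(t)+O(1)\quad(j\text{ odd}),$$
$$\|\Phi_a-\Phi_b\|^2=\alpha'(t)(1-u_j)+O(1)\quad(j\text{ even}).$$
2. *Tori $\mathbb Z_q^D$ with even $q\ge6$. The same expansions hold with $u_j$ replaced by $D^{-1}\sum_l\cos(2\pi(a_l-b_l)/q)$.*
3. *Odd cycles with $n\ge5$. Here $X_{ab}=\alpha(t)(-1)^{j+1}\cos(\pi j/n)+O(1)$.*

The training data treat all non-neighbors alike, yet within each parity class the model orders them by distance. On cycles, (1) requires only a polynomially small $\sigma$. On the hypercube with $n=2^D$ vertices, $\delta$ and $\Delta$ are of order $1/D$. There $\sigma\le c(\log n)^{-8/3}$ suffices, and at most $2D+1$ directions grow without bound.

**Norm, scale and depth [B.4].** The selected memory can be far from the cheapest one.

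**Theorem 4.4 (Cost of the selected memory).**

1. *On the $n$-cycle with $n\ge6$, under (1), $\liminf_{t\to\infty}\operatorname{cost}\ge cn^2$ for an absolute constant $c>0$.*
2. *On every scheme graph, if $\sigma^3\ge46\,k^{3/2}\log n$, then $\operatorname{cost}\le40kn$ for all $t\ge t_{\rm look}$.*
3. *Consider the two-factor model $X=\Phi\Psi^\top$, initialized with $2n$ mutually orthogonal rows of norm $\sigma$. On every scheme graph and for every $\sigma>0$,*
$$\limsup_{t\to\infty}\operatorname{cost}\le2\sqrt k\,n,\qquad \limsup_{t\to\infty}\operatorname{contrast}\le2\sqrt k .$$

On long cycles, small initialization thus leads to a much *larger* norm per unit margin than large initialization does.

**Gaussian initialization [B.5].** Orthogonal initialization preserves the symmetry of the graph. For graphs of small degree, the low rank survives when this symmetry is broken.

**Theorem 4.5 (Stability for all time).** *Under the assumptions of Theorem 4.2, consider the untied model, and suppose that $k\in\{2,3\}$ and that the graph has no $4$-cycle. Every orthogonal initialization has an open neighborhood in parameter space from which:*

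1. *$\mathcal L\to n\log k$ and $\operatorname{mg}(X)\to\infty$.*
2. *For all sufficiently large $t$, at most $\operatorname{rank}\Pi$ singular values of $X(t)$ exceed $(8\sigma/\Delta)^3$.*
3. *If the graph is an odd cycle with $n\ge5$, every limit point of $X/N^{3/2}$ has entries $\langle p_a,v_b\rangle$ with $p_a,v_b\in\mathbb R^2$. The points $v_0,v_2,v_4,\dots$ (indices modulo $n$) are the consecutive vertices of a convex $n$-gon, and $\liminf\operatorname{contrast}\ge n^2/(4\pi^2)$.*

*If $W(0)=0$ and the embeddings have independent $\mathcal N(0,\sigma^2/m)$ entries, these conclusions hold with probability tending to one as $m\to\infty$.*

**Every depth and every distance-regular graph [B.3].** In Corollary 4.3, negative eigenvalues let the model avoid predicting the input vertex itself. Suppose instead that row $a$ of the softmax omits $a$, and that the margin omits $c=a$. We call this the *masked* loss.

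**Theorem 4.6 (Fiedler memory at every depth).** *Let $L\ge3$, and train $X=\Phi W_{L-2}\cdots W_1\Phi^\top$ on the masked loss from $\Phi\Phi^\top=2\sigma^2I$ and $W_l=\sigma I$. On every distance-regular graph of diameter at least two, for all sufficiently small $\sigma$,*
$$\mathcal L\to n\log k,\qquad \frac{X}{\|X\|_{\rm op}}\to E_1,\qquad \frac{\Phi\Phi^\top}{\|\Phi\|_{\rm op}^2}\to E_1,$$
*where $E_1$ projects onto the eigenspace of the second largest eigenvalue of $A$.*

## 5 Discussion

**Geometry need not be economical.** Cross-entropy removes the pressure to learn new components once the existing ones can drive the loss to its infimum. Small initialization makes the most global components grow first, and a third factor makes their advantage permanent. The relevant property of the data is whether these components rank the edges correctly. Their norm does not enter the argument.

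**Limitations and future directions.** We settle the competition for linear factorized models on scheme graphs with a faithful leading block. We do not settle it for Transformers, or for irregular graphs such as the path-star. Theorem 4.5 is restricted to untied embeddings and degree at most three, and it gives no explicit bound on the width. Initialization scales between (1) and Theorem 4.4(2) also remain to be understood.

## A Related Work

### A.1 Associative and geometric memory

Bietti et al. (2023), Cabannes et al. (2024) and Nichani et al. (2025) analyze associative memories with fixed embeddings. Noroozizadeh et al. (2026) formulate the competition with geometric memory, and Reddy et al. (2026) study its dependence on the graph experimentally. For two-factor next-token models, Zhao et al. (2024) relate the vanishing-regularization limit to nuclear-norm margin maximization. Theorem 4.4(3) is a gradient-flow statement of the same kind and serves here as a control.

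### A.2 Spectral dynamics at small initialization

Mode-by-mode solutions for squared loss go back to Saxe et al. (2014). Garrod et al. (2025) diagonalize cross-entropy dynamics for balanced classification using Hadamard matrices, and our reduction applies the same principle to association schemes. Expressing the predictor through the integrated gradient, which is confined to a bounded interval at depth at least three, is standard for diagonal networks (Woodworth et al., 2020; Moroshko et al., 2020). Gissin et al. (2020) show that depth strengthens incremental learning.

For squared loss, Gusev et al. (2026) prove that a microscopic predictor first induces the classifier of the full target and later that of its top singular block. Theorem 4.1 is a cross-entropy analogue of their first stage, and we use their comparison between these two classifiers. Under squared loss, the omitted modes keep receiving gradient. We show that under cross-entropy a correct leading block can cut off that supply for good. This is an infinite-time form of gradient starvation (Pezeshki et al., 2021).

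### A.3 Margin maximization

Lyu and Li (2020) prove that a smoothed normalized margin increases in homogeneous models with hard labels. Lemma B.3 is their argument in our notation. Proposition B.5 extends it to targets with two or three correct answers, where differences among the correct logits must also be controlled. Vardi et al. (2022) show that the limiting stationary point need not be optimal. Theorem 4.4 exhibits a gap of order $n$ along a trajectory that has already visited a cheaper memory. Our use of analytic singular value decompositions follows Arora et al. (2019).

## B Memory dynamics at small initialization

All gradient flows below exist for all time, because the loss is smooth and $\int\|\dot\theta\|^2dt\le\mathcal L(0)$. For an $L$-factor model, homogeneity gives
$$\dot N=2\langle\theta,\dot\theta\rangle=2L\langle G,X\rangle. \tag{2}$$

### B.1 Reduction to spectral modes

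**Lemma B.1 (Softmax on a scheme).** *Let $X\in\mathcal A$, with the full or the masked loss. Every row of $P$ gives the same total probability $\varepsilon$ to non-neighbors. We have $G=\varepsilon(R-\nu)$, where $\nu\in\mathcal A$ is a stochastic matrix supported on non-neighbors. Consequently, for every matrix $T$,*
$$\mathcal L=n\log k-n\log(1-\varepsilon),\qquad \|G\|_{\rm op}\le2\varepsilon,\qquad \langle G,T\rangle\ge n\varepsilon\operatorname{mg}(T). \tag{3}$$

*Proof.* The entrywise exponential of $X$ lies in $\mathcal A$, with or without its diagonal. Matrices in $\mathcal A$ commute with $J$ and so have constant row sums. Hence $P\in\mathcal A$. The edges form one class, so $P=(1-\varepsilon)R+\varepsilon\nu$. The statements in (3) follow because $R$ and $\nu$ are symmetric stochastic matrices supported on neighbors and non-neighbors, respectively. ∎

Put $Z(t)=\int_0^tG$, and let $g_i$ and $z_i$ be the eigenvalues of $G$ and $Z$ on $E_i$. Let $\beta=1$ in the untied model and $\beta=\sqrt2$ in the tied model. Functions of symmetric matrices act on eigenvalues.

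**Lemma B.2 (Explicit trajectory).** *Write $\Phi(0)=\sigma O_1$ and $\Psi(0)=\sigma O_2$, and let $Y=\beta\sigma Z$. Then $Y\in\mathcal A$, $\|Y\|_{\rm op}<\pi/2$, and*
$$\Phi=\sigma\sec(Y)O_1,\qquad \Psi=\sigma\sec(Y)O_2,\qquad W=\frac\sigma\beta O_1^\top\tan(Y)O_2 .$$
*In particular, $X=\frac{\sigma^3}{\beta}h(Y)$ with $h(y)=\sin y/\cos^3y$.*

*Proof.* The untied flow is
$$\dot\Phi=G\Psi W^\top,\qquad \dot\Psi=G^\top\Phi W,\qquad \dot W=\Phi^\top G\Psi. \tag{4}$$
In the tied flow, $\dot\Phi$ is the sum of the first two right-hand sides.

By Lemma B.1, the equation $\dot Y=\beta\sigma G$, with $G$ evaluated at $X=\sigma^3h(Y)/\beta$, is an ODE in the commutative algebra $\mathcal A$. Start it at $Y=0$. Since $\sec'=\sec\cdot\tan$ and $\tan'=\sec^2$, the displayed parameters satisfy the flow. By uniqueness, they are the trajectory. Global existence prevents $\|Y\|_{\rm op}$ from reaching $\pi/2$. ∎

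For $X\in\mathcal A$ and an edge $a\sim b$, define the smoothed margin
$$\mu=-\log\sum_{c\not\sim a}e^{X_{ac}-X_{ab}} .$$
It does not depend on the edge, and $\operatorname{mg}(X)-\log n\le\mu\le\operatorname{mg}(X)$. For $c\not\sim a$ we have $X_{ab}-X_{ac}=\mu-\log\nu_{ac}$. Averaging against $\nu$, whose rows have entropy at most $\log n$, gives
$$n\varepsilon\mu\le\langle G,X\rangle\le n\varepsilon(\mu+\log n). \tag{5}$$

**Lemma B.3 (Monotone normalized margin).** *Along an $L$-factor flow with $X(t)\in\mathcal A$, the ratio $\mu/N^{L/2}$ is nondecreasing from any time at which $\mu>0$.*

*Proof.* We have $\mathcal L=n\log(k+e^{-\mu})$, so $\|\dot\theta\|^2=-\dot{\mathcal L}=n\varepsilon\dot\mu$. Thus $\mu$ stays positive. By Cauchy–Schwarz, (2) and (5),
$$\dot\mu\ge\frac{\langle\theta,\dot\theta\rangle^2}{n\varepsilon N}\ge\frac{(\dot N/2)\,Ln\varepsilon\mu}{n\varepsilon N}=\frac L2\,\frac{\dot N}{N}\,\mu .\qquad∎$$

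### B.2 The lookup stage

*Proof of Theorem 4.1.* The expansion follows from Lemma B.2 and $G(0)=R-J/n$.

Let $s(t)=\beta\sigma\int_0^t\varepsilon$. By Lemma B.1, $Y=s(R-\bar\nu)$ for a stochastic matrix $\bar\nu\in\mathcal A$ supported on non-neighbors. Hence $\|Y\|_{\rm op}\le2s$ and $\operatorname{mg}(Y)\ge s/k$.

The function $s$ reaches $1/(8\sqrt k)$. Otherwise $X$ would stay bounded, $\varepsilon$ would be bounded below, and $s$ would diverge. Let $t_{\rm look}$ be the time at which this value is reached. At that time $\|Y\|_{\rm op}\le1/4$. The bounds on $\Phi\Phi^\top$ and $N$ follow from $\sec^2(1/4)<1.07$.

For $|y|\le1/4$ we have $|h(y)-y|\le2|y|^3$. Every entry of $h(Y)-Y$ is therefore at most $16s^3$ in modulus, and
$$\operatorname{mg}(X)\ge\frac{\sigma^3}{\beta}\Big(\frac sk-32s^3\Big)=\frac{\sigma^3}{16\beta k^{3/2}}\ge\frac{\sigma^3}{23k^{3/2}} .\qquad∎$$

### B.3 Spectral escape and exhaustion

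We treat Theorems 4.2 and 4.6 together. For the full loss put $[y]=|y|$, and for the masked loss put $[y]=\max(y,0)$. Call an index *ordinary* unless the loss is the full one and the index is that of $E_{\rm par}$.

Let $\gamma_i$ be the value of $g_i$ at $X=0$. Then $\gamma_0=0$. For $i\ne0$, we have $\gamma_i=\lambda_i$ for the full loss and $\gamma_i=\lambda_i+1/(n-1)$ for the masked loss.

Let $\gamma_\star>0$ be the largest value of $[\gamma_i]$ over ordinary indices, and let $\mathcal K$ be the set of ordinary indices attaining it. Let $(1-\Delta)\gamma_\star$ be the largest value over the remaining ordinary indices. Put $T_\star=\sum_{i\in\mathcal K}\operatorname{sign}(\gamma_i)E_i$, and define $r$ and $\delta$ from $T_\star$ as before. For the full loss, these definitions agree with Section 2. The entries of $(n/r)T_\star$ have modulus at most one, so $\delta\le2$.

**Lemma B.4 (Exhaustion).** *Let $X(\tau)=\sum_ix_i(\tau)E_i$, $\tau\ge0$, be a continuous path along which the loss is nonincreasing, and let $y_i(\tau)=\int_0^\tau g_i$. Suppose that at all times*
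$$[y_i]<1,\qquad |x_i|\le\xi\,(1-[y_i])^{-3}. \tag{6}$$
*If $\delta>0$ and $\xi<\gamma_\star(\delta\Delta/16)^4$, then $\varepsilon\to0$, and $[y_i]\le1-\Delta/2$ at all times for every ordinary $i\notin\mathcal K$.*

*Proof.* Set $\eta=\delta\Delta/8\le1/4$ and $\tau_1=(1-\eta)/\gamma_\star$. The assumption on $\xi$ reads $\xi<\gamma_\star\eta^4/16$.

*Step 1: the approach to the threshold.* We claim that for ordinary $i$ and $\tau\le\tau_1$,
$$|y_i(\tau)-\gamma_i\tau|<\eta/2. \tag{7}$$
Suppose that this first fails at some $\tau'\le\tau_1$. On $[0,\tau']$, every ordinary index has $[y_i]\le1-\eta/2$, and hence $|x_i|\le8\xi/\eta^3$.

Let $X^\circ$ be the non-ordinary part of $X$. It is zero or a multiple of $E_{\rm par}$. In the latter case, its softmax is a stochastic matrix in the span of $E_0$ and $E_{\rm par}$. In both cases, $G$ evaluated at $X^\circ$ has eigenvalue $\gamma_i$ for every ordinary $i$.

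The entries of $X-X^\circ$ are at most $8\xi/\eta^3$ in modulus. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and eigenvalues are bounded by the largest $\ell_1$ norm of a row. Therefore $|g_i-\gamma_i|\le8\xi/\eta^3$ on $[0,\tau']$. Integration gives
$$|y_i(\tau')-\gamma_i\tau'|\le\frac{8\xi}{\eta^3\gamma_\star}<\frac\eta2,$$
a contradiction.

*Step 2: the remaining error.* Define
$$\bar y=\frac1r\sum_{i\in\mathcal K}m_i\operatorname{sign}(\gamma_i)\,y_i .$$
By (7), $\bar y(\tau_1)\ge1-3\eta/2$. By (6), $\bar y<1$ at all times. By (3),
$$\frac{d\bar y}{d\tau}=\frac{\langle G,T_\star\rangle}{r}\ge\delta\varepsilon .$$
It follows that
$$\int_{\tau_1}^\infty\varepsilon\,d\tau\le\frac{3\eta}{2\delta}=\frac{3\Delta}{16}. \tag{8}$$
The loss is nonincreasing, so $\varepsilon$ is nonincreasing by (3). Hence $\varepsilon\to0$.

*Step 3: the slower modes.* Let $i\notin\mathcal K$ be ordinary. Up to time $\tau_1$, (7) gives
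$$[y_i]\le1-\Delta+\eta/2\le1-7\Delta/8 .$$
Afterwards $y_i$ changes by at most $3\Delta/8$, by (8) and $|g_i|\le2\varepsilon$. ∎

*Proof of Theorem 4.2.* Use the time $\tau=2\beta\sigma t/\pi$, so that $Y$ has eigenvalues $\pi y_i/2$. Since $\cos(\pi y/2)\ge1-|y|$ on $[-1,1]$, Lemma B.2 gives (6) with $\xi=\sigma^3$.

Lemma B.4 yields $\cos(\pi y_i/2)\ge\Delta/2$ for all modes outside $\Pi$, which proves the operator-norm bounds. It also yields $\varepsilon\to0$. Thus $\mathcal L\to n\log k$ and $\operatorname{mg}(X)\ge\mu\to\infty$. Finally, Lemma B.2 gives $\|\Phi\|_{\rm op}^3\ge\|X\|_{\rm op}\to\infty$. ∎

**A fact about distance-regular graphs.** Let the diameter be $D\ge2$, let $b_j,c_j$ be the intersection numbers, and order the eigenvalues as $\lambda_0>\dots>\lambda_D$. For pairs at distance $j$, the entries of $E_i$ equal $(m_i/n)u_j$, where $u_0=1$, $u_1=\lambda_i$, and the differences $f_j=u_j-u_{j+1}$ satisfy
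$$k(\lambda_i-1)u_j=c_jf_{j-1}-b_jf_j$$
(Brouwer et al., 1989, Section 4.1). Subtracting consecutive equations gives
$$k\lambda_if_j=c_jf_{j-1}+(k-b_j-c_{j+1})f_j+b_{j+1}f_{j+1},\qquad 0\le j<D .$$
For $i\ge1$ we have $f_0>0$. The tridiagonal matrix on the right therefore has eigenvalues $k\lambda_1,\dots,k\lambda_D$. Its entries next to the diagonal are positive, so Perron–Frobenius gives $f_j>0$ for all $j$ when $i=1$. This is the classical fact that *the entries of $E_1$ decrease strictly with distance*.

*Proof of Corollary 4.3.* For a bipartite graph, let $S$ be the diagonal sign matrix of the bipartition. In cases 1 and 2,
$$T_\star=E_1-SE_1S,$$
where $E_1$ projects onto the eigenspace of the second largest eigenvalue. That eigenvalue is positive. In case 1, this holds because the spectrum is symmetric and has at least four distinct values.

The matrix $(n/m_1)E_1$ has entries $u_j$ in case 1, and the stated cosine averages in case 2. The matrix $(n/r)T_\star$ agrees with it on pairs at odd distance and vanishes on the other pairs. Among pairs at odd distance, the edges have the strictly largest value, which is positive. Hence $\delta>0$.

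By Theorem 4.2, only $E_1$, $SE_1S$ and $E_{\rm par}$ contribute unbounded terms. Let $x_+$ and $x_-$ be the coefficients of the first two in $X$. On pairs at odd distance, we obtain the first expansion with $\alpha=(x_+-x_-)m_1/n$. Comparing an edge with a pair at distance three shows that $\alpha\to+\infty$, since the margin diverges.

Let $\phi_\pm^2$ be the corresponding coefficients in $\Phi\Phi^\top$. On pairs at even distance, we obtain the second expansion with $\alpha'=2(\phi_+^2+\phi_-^2)m_1/n$. This diverges because $|x_\pm|\le\phi_\pm^3$.

For an odd cycle, the leading eigenvalue is $-\cos(\pi/n)$, with multiplicity two. The entries of $(n/2)T_\star$ are $(-1)^{j+1}\cos(\pi j/n)$, so $\delta=\cos(\pi/n)-\cos(3\pi/n)>0$. The expansion follows in the same way. ∎

*Proof of Theorem 4.6.* As in Lemma B.2, the flow decouples along the projections $E_i$. The middle matrices remain $\sigma I$ on the orthogonal complement of the row space of $\Phi(0)$. In mode $i$, all middle factors have a common value $w_i$, and
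$$\dot\phi_i=2g_i\phi_iw_i^{L-2},\qquad \dot w_i=g_i\phi_i^2w_i^{L-3} .$$
The identity $\phi_i^2=2w_i^2$ is preserved. With $y_i=2(L-2)\sigma^{L-2}z_i$, integration gives
$$w_i=\sigma(1-y_i)^{-1/(L-2)},\qquad x_i=2\sigma^L(1-y_i)^{-L/(L-2)} .$$
Global existence gives $y_i<1$. Since $L/(L-2)\le3$, condition (6) holds with $\xi=2\sigma^L$, after rescaling time.

The graph has two non-adjacent vertices, so eigenvalue interlacing gives $\lambda_1\ge0$. Thus $\gamma_\star=\gamma_1>0$ and $T_\star=E_1$. By the fact above, $\delta=u_1-u_2>0$ for the masked margin.

Lemma B.4 applies when $2\sigma^L<\gamma_\star(\delta\Delta/16)^4$. It shows that the loss tends to its infimum and that $w_i$ is bounded for $i\ne1$. The margin diverges, so $w_1\to\infty$, which proves both limits. ∎

### B.4 Cost of the selected memory

*Proof of Theorem 4.4.*

*Part 1.* Compare an edge with a pair at distance three. Each of the at most two projections in the leading block has entries that differ by $O(n^{-3})$ between these pairs. The parity projection contributes no difference. By Theorem 4.2,
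$$\operatorname{mg}(X)\le Cn^{-3}\|X\|_{\rm op}+2(2\sigma/\Delta)^3$$
with an absolute constant $C$. The claim follows from $\operatorname{mg}(X)\to\infty$ and $N\ge\|X\|_{\rm op}^{2/3}$.

*Part 2.* At time $t_{\rm look}$, Theorem 4.1 gives $N\le3n\sigma^2$ and
$$\mu\ge\frac{\sigma^3}{23k^{3/2}}-\log n\ge\frac{\sigma^3}{46k^{3/2}} .$$
By Lemma B.3, at all later times
$$\operatorname{cost}\le N/\mu^{2/3}\le3\cdot46^{2/3}kn\le40kn .$$

*Part 3.* The flow is $\dot\Phi=G\Psi$, $\dot\Psi=G^\top\Phi$. As in Lemma B.2, its solution has $Z\in\mathcal A$ and
$$\Phi=\cosh(Z)\Phi(0)+\sinh(Z)\Psi(0),\qquad \Psi=\sinh(Z)\Phi(0)+\cosh(Z)\Psi(0).$$
Thus $X=\sigma^2\sinh(2Z)$ and $\Phi\Phi^\top=\Psi\Psi^\top=\sigma^2\cosh(2Z)$.

Let $s=\int_0^t\varepsilon$. Then $s\to\infty$, since otherwise $X$ would be bounded and $\varepsilon$ bounded below. By (3), $\langle Z,A\rangle\ge ns$. The nuclear norm of $A$ is at most $n\sqrt k$, so
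$$\|Z\|_{\rm op}\ge s/\sqrt k,\qquad N\ge\sigma^2e^{2s/\sqrt k} .$$
On the other hand, (2) and (5) give
$$\frac{d\log N}{ds}\le\frac{4n(\mu+\log n)}{N} .$$
Since $N\to\infty$, these bounds imply $\limsup\mu/N\ge1/(2n\sqrt k)$. By Lemma B.3, the upper limit is a limit. This proves the bound on the cost.

All rows of $\Phi$ and $\Psi$ have squared norm $N/(2n)$. Hence $|X_{ab}|\le N/(2n)$, and the contrast is at most $\operatorname{cost}/n$. ∎

### B.5 Stability without symmetry

Outside $\mathcal A$, the modes interact and the neighbors of a vertex receive unequal logits. The following proposition bounds the total future gradient without any symmetry assumption.

**Proposition B.5 (Finite future gradient).** *Fix a $k$-regular graph with $k\in\{2,3\}$ and no $4$-cycle, and consider the untied flow (4). Put $e=\mathcal L-n\log k$ and $\ell=\log(1/e)-C_0$, for a suitable constant $C_0$ depending only on the graph. For every $\kappa>0$, there are constants $\ell_0$ and $C$ with the following property. If at time $t_0$*
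$$\ell\ge\ell_0,\qquad \ell\ge\kappa N^{3/2},$$
*then $\operatorname{mg}(X)\ge\ell\ge\kappa N^{3/2}$ at all later times, $\ell\to\infty$, and*
$$\int_{t_0}^\infty\|G\|_{\rm op}\,dt\le C\,\ell(t_0)^{-1/3} .$$

*Proof.* The quantity $\ell$ is nondecreasing. Taking $\ell_0$ large therefore makes $e$ as small as needed for all $t\ge t_0$.

*Step 1: two kinds of error.* Let $\varepsilon_a$ be the probability that row $a$ gives to non-neighbors. Let $q_a$ and $\nu_a$ be the conditional distributions of that row on neighbors and non-neighbors. Then
$$G_a=D_a+\varepsilon_a(q_a-\nu_a),\qquad D_a=R_a-q_a,$$
$$e=\sum_a\big[\mathrm{KL}(R_a\|q_a)-\log(1-\varepsilon_a)\big].$$
Put $d=\sum_a\|D_a\|_1$ and $\bar\varepsilon=\sum_a\varepsilon_a$. Then $\|G\|_{\rm op}\le d+2\bar\varepsilon$, and Pinsker's inequality gives $e\ge d^2/(2n)+\bar\varepsilon$.

For small $e$, every edge has $q_{ab}\ge1/6$ and $P_{ab}\ge1/12$. Since $D_a$ sums to zero and $R_a$ is uniform on the neighbors,
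$$\langle D_a,X_a\rangle=\sum_{b\sim a}D_{ab}\log(q_{ab}/R_{ab})=O(d^2).$$
Hence there is a constant $K\ge1$, depending only on the graph, such that
$$e\le\bar\varepsilon+K\bar\varepsilon^2+Kd^2,\qquad \langle G,X\rangle\ge\bar\varepsilon\operatorname{mg}(X)-Kd^2. \tag{9}$$

Choose $C_0=\log12+3K$. Every non-neighbor has probability at most $e$, so
$$\ell+3K\le\operatorname{mg}(X)\le2\|X\|_{\rm op}\le N^{3/2}. \tag{10}$$
In particular, we may assume that $N\ge1$ and $\ell\ge1$.

In Steps 2 and 3, we work on the maximal interval starting at $t_0$ on which $\ell\ge\kappa'N^{3/2}$, where $\kappa'=\kappa/2$. Below, $c>0$ denotes constants depending only on the graph and on $\kappa$.

*Step 2: the gradient detects both errors.* We show that
$$\|\dot\theta\|\ge cN(d+\bar\varepsilon). \tag{11}$$

The vector $D_a$ has sum zero and at most three nonzero entries. There is therefore a neighbor $b$ of $a$ with $|D_{ab}|=\|D_a\|_1/2$ such that all other nonzero entries have the opposite sign. Choose a neighbor $a'\ne a$ of $b$. Since there is no $4$-cycle, no other neighbor of $a$ is adjacent to $a'$. Consequently,
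$$\sqrt N\,\|D_a\Psi W^\top\|\ge\Big|\sum_{b'}D_{ab'}X_{a'b'}\Big|\ge\tfrac12\operatorname{mg}(X)\|D_a\|_1 .$$
We also have $\|(q_a-\nu_a)\Psi W^\top\|\le N$. Summing the resulting bounds on the rows of $\dot\Phi=G\Psi W^\top$ gives
$$n\|\dot\theta\|\ge\tfrac12\kappa'Nd-N\bar\varepsilon. \tag{12}$$

By (2) and (9),
$$\sqrt N\|\dot\theta\|\ge3\langle G,X\rangle\ge3\kappa'N^{3/2}\bar\varepsilon-3Kd^2 .$$
For large $\ell_0$ we have $d\le\kappa'^2/(4K)$, and therefore
$$N\bar\varepsilon\le\frac{\|\dot\theta\|}{3\kappa'}+\tfrac14\kappa'Nd. \tag{13}$$
Inequalities (12) and (13) imply (11).

*Step 3: the normalized margin is monotone.* We have $\dot\ell=\|\dot\theta\|^2/e$ and $\dot N\le2\sqrt N\|\dot\theta\|$. Thus
$$\frac{d}{dt}\log\frac{\ell}{N^{3/2}}\ge\|\dot\theta\|\Big(\frac{\|\dot\theta\|}{e\ell}-\frac3{\sqrt N}\Big),$$
and it suffices to show that $\sqrt N\|\dot\theta\|\ge3e\ell$.

Suppose first that $d^2\le\bar\varepsilon/\ell$. Using $\bar\varepsilon\ell\le e\ell\le1$, (9) and (10), we obtain
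$$e\ell\le\bar\varepsilon(\ell+2K)\le\langle G,X\rangle\le\tfrac13\sqrt N\|\dot\theta\| .$$

Suppose instead that $d^2>\bar\varepsilon/\ell$. Then (9) gives $e\le3K\ell d^2$. By (11),
$$\sqrt N\|\dot\theta\|\ge c\sqrt{e/\ell}\ge3e\ell$$
for large $\ell_0$, because $e=\exp(-\ell-C_0)$.

The ratio $\ell/N^{3/2}$ is therefore nondecreasing. It stays at least $\kappa$, so the maximal interval is $[t_0,\infty)$.

*Step 4: integration.* By (9), $d+\bar\varepsilon\ge ce$. Combining this with (10) and (11),
$$\dot\ell=\frac{\|\dot\theta\|^2}{e}\ge cN^2(d+\bar\varepsilon)\ge c\,\ell^{4/3}(d+\bar\varepsilon).$$
Hence $\int_{t_0}^\infty(d+\bar\varepsilon)\,dt\le(3/c)\,\ell(t_0)^{-1/3}$, which bounds the integral of $\|G\|_{\rm op}$. It also shows that the nonincreasing function $e$ is integrable, so $e\to0$. ∎

*Proof of Theorem 4.5.*

*Step 1: motion of the singular values.* The flow (4) conserves $\Phi^\top\Phi-WW^\top$ and $\Psi^\top\Psi-W^\top W$. Let $\rho^2$ be the larger of their operator norms. At an orthogonal initialization, $\rho=\sigma$.

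A real-analytic matrix path has a singular value decomposition with analytic orthogonal factors and analytic signed singular values (Bunse-Gerstner et al., 1991). For each such singular triple $(w,u,v)$ of $W(t)$,
$$|\dot w|=|u^\top\Phi^\top G\Psi v|\le(w^2+\rho^2)\|G\|_{\rm op} .$$
Therefore
$$\Big|\frac{d}{dt}\arctan\frac w\rho\Big|\le\rho\,\|G\|_{\rm op}. \tag{14}$$

*Step 2: an open set of trajectories.* Put $\omega=\pi\Delta/4$. Along the orthogonally initialized trajectory, the proof of Theorem 4.2 shows that all but $\operatorname{rank}\Pi$ singular values of $W$ satisfy
$$\arctan(|w|/\sigma)\le\pi/2-\omega .$$
Along that trajectory, $\mu\to\infty$ and $\ell=\mu+O(1)$. By Lemma B.3, there is a $\kappa>0$ such that $\ell>\kappa N^{3/2}$ at all sufficiently large times. Choose one such time $t_0$ at which also
$$\ell(t_0)>\ell_0,\qquad 2\sigma C\ell(t_0)^{-1/3}<\omega/4 .$$

By continuous dependence on $[0,t_0]$, these three strict inequalities hold for an open set of initializations. After shrinking this set, we also have $\sigma/2\le\rho\le2\sigma$, and all but $\operatorname{rank}\Pi$ singular values satisfy $\arctan(|w|/\rho)\le\pi/2-3\omega/4$ at time $t_0$.

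Proposition B.5 now proves conclusion 1. Together with (14), it shows that those singular values satisfy $|w|\le\rho\cot(\omega/2)$ for all $t\ge t_0$. By the conservation laws, $\Phi$ and $\Psi$ have operator norm at most $\rho/\sin(\omega/2)$ on the corresponding singular subspaces. Their total contribution to $X$ thus has operator norm at most
$$\frac{\rho^3}{\sin^3(\omega/2)}\le(8\sigma/\Delta)^3 .$$
This proves conclusion 2.

*Step 3: odd cycles.* Here $\operatorname{rank}\Pi=2$. Let $\bar X$ be a limit point of the bounded path $X/N^{3/2}$. Since $N\to\infty$, it has rank at most two, so $\bar X_{ab}=\langle p_a,v_b\rangle$ with $p_a,v_b\in\mathbb R^2$. Proposition B.5 gives $\operatorname{mg}(\bar X)\ge\kappa$, and $e\to0$ gives $\bar X_{a,a-1}=\bar X_{a,a+1}$.

Distinct vertices have distinct neighborhoods, so the points $v_b$ are distinct. The functional $p_a$ is maximized exactly at $v_{a-1}$ and $v_{a+1}$. These two points therefore span an edge of the convex hull. This identifies the polygon and the order of its vertices.

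An affine change of coordinates for the $v_b$, with the dual linear change for the $p_a$, alters $\bar X$ only by row constants. By John's theorem, we may assume that the polygon contains a unit disc and lies in a disc of radius two. Its perimeter is then at most $4\pi$, and its exterior angles sum to $2\pi$. By Cauchy–Schwarz, at some vertex the product of the exterior angle and the length of the outgoing edge is at most $8\pi^2/n^2$.

Let $p_a$ expose the incoming edge at that vertex. Row $a$ has margin at most $8\pi^2\|p_a\|/n^2$, and its entries span a range of at least $2\|p_a\|$. The contrast of $\bar X$ is thus at least $n^2/(4\pi^2)$. Contrast is scale invariant and continuous at matrices with positive margin, so conclusion 3 follows.

*Step 4: Gaussian embeddings.* Write $\Phi(0)=S_1^{1/2}O_1$ and $\Psi(0)=S_2^{1/2}O_2$, where $S_1,S_2$ are the Gram matrices and $O_1,O_2$ have orthonormal rows. By (4), the trajectory is
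$$\big(\tilde\Phi O_1,\ O_1^\top\tilde WO_2,\ \tilde\Psi O_2\big),$$
where $(\tilde\Phi,\tilde W,\tilde\Psi)$ is the width-$n$ trajectory started at $(S_1^{1/2},0,S_2^{1/2})$. The two trajectories have the same logits and the same parameter norm.

As $m\to\infty$, the latter initial point converges in probability to $(\sigma I,0,\sigma I)$. It therefore lies in the neighborhood from Step 2 with probability tending to one. ∎
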